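# Two Budget Thresholds for Black-Box Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $k$ out of $n$ design points in dimension $p$ when the optimality criterion is regular and is accessed through values and subgradients. Allen-Zhu, Li, Singh and Wang reduced $(1+\varepsilon)$-approximation to one convex program when $k$ is a large multiple of $p/\varepsilon^2$. We treat smaller budgets, assuming $p\le k\le cp^2$ and $n\ge Ck$ for absolute constants $c,C$. Once $\kappa=p/(k\varepsilon^2)\ge C$, every randomized algorithm needs $\min\{(n/k)^k,\kappa^{p^2}\}^{\Omega(1)}$ queries in the worst case. For $k\ge 24p/\varepsilon$, this exponent is optimal up to a factor $O(\log\log p)$, and up to a constant if $\kappa\ge\log p$. For $k\le p/(8\varepsilon)$, the exponent gains a term $p\log(n/k)$, and we determine it up to a constant. The upper bounds count queries, not running time.

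## 1. Introduction

In the regression model $\boldsymbol y=\mathbf X\boldsymbol\beta_0+\boldsymbol w$, let the rows $x_1,\dots,x_n$ of $\mathbf X$ span $\mathbb R^p$. Observing the responses indexed by $S$ gives the information matrix $M(S)=\sum_{i\in S}x_ix_i^\top$. The experimental design problem is

$$\min_{S\in\mathcal S_b(n,k)} f(M(S)).\tag{1}$$

Here $\mathcal S_1(n,k)$ consists of the multisets of size at most $k$ (with replacement), and $\mathcal S_2(n,k)$ of the sets (without replacement). Singular designs have value $+\infty$.

Allen-Zhu et al. (2017) call $f$ *regular* if it is convex, decreasing in the semidefinite order, and satisfies $f(tM)=f(M)/t$. For every such criterion they obtain ratio $1+\varepsilon$ with replacement when $k\ge32p/\varepsilon^2$. Their journal paper (2021) does the same without replacement, with a different constant. Both algorithms consult $f$ only to solve a convex relaxation.

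We ask what an equally general algorithm can do on a smaller budget. Let $Q_b=Q_b(n,p,k,\varepsilon)$ be the worst-case number of value-and-subgradient queries needed to approximate (1) within $1+\varepsilon$ with probability $2/3$. The worst case is over pools and regular criteria. The algorithm knows the pool, may query any positive definite matrix, and has unlimited computing power.

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. Let $b\in\{1,2\}$, $p\le k\le cp^2$, $n\ge Ck$ and $\kappa:=p/(k\varepsilon^2)\ge C$. Put*
$$\Lambda=\min\{k\log(n/k),\ p^2\log\kappa\}.$$

1. *In all cases,*
$$\log Q_b=\Omega(\Lambda).\tag{2}$$
2. *If $k\ge24p/\varepsilon$, then*
$$\log Q_b=O\big(\min\{k\log(n/k),\ p^2\log(1/\varepsilon),\ p^2\log(\kappa\log p)\}\big).\tag{3}$$
*In this range, $\log Q_b=\Theta(\Lambda)$ whenever $\kappa\ge\min\{\log p,\varepsilon^{-1/2}\}$.*
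3. *If $k\le p/(8\varepsilon)$, then*
$$\log Q_b=\Theta\big(\Lambda+p\log(n/k)\big).\tag{4}$$

*The upper bounds are attained deterministically.*

Within its range of parameters, the theorem has the following consequences.

- **The budget $p/\varepsilon^2$ can be improved only by a constant factor**, even if $2^{o(p^2)}\operatorname{poly}(n)$ queries are allowed. No complexity assumption is involved.
- **Exhaustive search is nearly optimal on pools of size $n\le k\kappa^{p^2/k}$.** Only the constant in its exponent can be reduced.
- **There is a second threshold at $k\asymp p/\varepsilon$.** Above it, the number of queries is bounded independently of $n$. Below it, $Q_b=n^{\Theta(p)}$ as $n\to\infty$.

*Table 1. Query complexity for sufficiently large pools, with $p\le k\le cp^2$.*

| Budget | Queries | Source |
|---|---|---|
| $k\gg p/\varepsilon^2$ | $O(p^2\log(1/\varepsilon))$ | Allen-Zhu et al. (2017; 2021), see Sec. 2 |
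| $24p/\varepsilon\le k\ll p/\varepsilon^2$ | between $\kappa^{\Omega(p^2)}$ and $(\kappa\log p)^{O(p^2)}$ | Eqs. (2), (3) |
| $k\le p/(8\varepsilon)$, $\kappa\ge C$ | $n^{\Theta(p)}$ | Eq. (4) |

The hard criteria are maxima of weighted T-criteria. We make no claim that these lower bounds hold for a particular classical criterion, such as E-optimality.

The key to the lower bound is a pool in which each selected point carries about $p^2/k$ symbols, all of which a single positive semidefinite matrix can check. The key to the upper bound is a parity argument. If two designs split into halves with nearly the same discrepancy, exchanging halves nearly realizes their average.

### 1.1. Notations

We write $A\preceq B$ when $B-A$ is positive semidefinite (PSD), and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values $\sigma_j$ are in decreasing order, and $|x|$ is the Euclidean norm. Implied constants are absolute.

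### 1.2. Related work

Nikolov et al. (2022) showed that the relaxation of E-optimal design needs $k=\Omega(p/\varepsilon^2)$ to have integrality gap $1+\varepsilon$. This is the closest earlier lower bound. It limits guarantees measured against the relaxation, whereas Theorem 1.1 concerns the discrete optimum and every black-box algorithm. NP-hardness is known at $k=p$ (Çivril & Magdon-Ismail, 2009; Nikolov et al., 2022) and under partition constraints (Bansal & Xu, 2026). On the algorithmic side, Lau et al. (2024) sharpened the rounding ratio with replacement, and Brown et al. (2024) gave an approximation scheme for the least eigenvalue in fixed dimension.

Query complexity has been studied for convex optimization over lattices (Basu & Oertel, 2017; Basu et al., 2023). We borrow two ideas from that literature: hiding a solution by deleting constraints, and querying a centerpoint. Planting arguments for oracles go back at least to Nemhauser & Wolsey (1978). Our parity argument is an approximate analogue of that of Doignon (1973). Halving integer solutions with low discrepancy appears in Jansen & Rohwedder (2019).

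## 2. Regular criteria and hidden designs

We exclude the trivial criterion $f\equiv0$ and work with $\phi=1/f$. This function is positive, increasing and homogeneous of degree one. Its superlevel sets are convex, so it is concave.

A query at $M\succ0$ is equivalent to receiving a supergradient $Y$ of $\phi$. By homogeneity and positivity,

$$Y\succeq0,\qquad \phi(M)=\langle Y,M\rangle,\qquad \phi(M')\le\langle Y,M'\rangle\quad\text{for all }M'\succ0.\tag{5}$$

An algorithm must succeed whichever supergradient is returned.

The relaxation maximizes $\phi$ over a polytope of dimension at most $p^2$. The center-of-gravity method does this to relative accuracy $\varepsilon$ with $O(p^2\log(1/\varepsilon))$ queries (Bubeck, 2015, Theorem 2.1). Rounding needs no further queries, which gives the first row of Table 1.

Both of our query lower bounds use the next lemma.

**Lemma 2.1.** *Let $x_1,\dots,x_n\in\mathbb R^p$, not necessarily spanning, and let $T$ be a random $k$-subset of $[n]$, with $k\ge p$. Suppose that each $S\in\mathcal S_1(n,k)$ has a nonzero PSD "test" $Y_S$ satisfying*
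$$\langle Y_S,M(S)\rangle\le1,\qquad \Pr_T\big[\langle Y_S,M(T)\rangle\le1+\varepsilon\big]\le\gamma.$$
*Then $Q_b+1\ge 2/(3\gamma)$ for $b=1,2$.*

*Proof.* Say that $T$ *passes* $Y$ if $\langle Y,M(T)\rangle>1+\varepsilon$. There are finitely many such strict inequalities. We may therefore shrink the tests slightly, and then perturb the pool so that any $p$ points are independent, while keeping the hypotheses. Every $M(T)$ is now nonsingular.

Add a multiple of $I$ that every $T$ passes, and order the resulting family $\mathcal Y$ of tests. Define
$$\phi_0(M)=\min_{Y\in\mathcal Y}\langle Y,M\rangle,\qquad \phi_T(M)=\min_{Y\in\mathcal Y:\ T\text{ passes }Y}\langle Y,M\rangle.$$
The reciprocals of both functions are regular. Let each oracle return the first minimizing test.

Fix the algorithm's random bits and run it on $\phi_0$. It receives at most $Q_b$ tests and outputs some $S$. With probability at least $1-(Q_b+1)\gamma$, the set $T$ passes all the received tests and $Y_S$. In that event, the run on $\phi_T$ is identical. It fails, because $\phi_T(M(S))\le1$ and $\phi_T(M(T))>1+\varepsilon$. Averaging over the random bits gives $(Q_b+1)\gamma\ge2/3$. ∎

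## 3. Lower bounds via matrix interpolation

### 3.1. Prescribing the rows of a contraction

We need to prescribe a constant fraction of each row of a matrix while keeping its spectral norm bounded. The proof uses the net-and-concentration method of Figiel et al. (1977).

**Lemma 3.1.** *There is an absolute integer $K$ such that, for every $q\ge1$, there are $q$-dimensional subspaces $V_1,\dots,V_q\subset\mathbb R^{Kq}$ with the following property. For any $g_a\in V_a$ with $|g_a|\le1/20$, some $G\in\mathbb R^{q\times Kq}$ satisfies*
$$\|G\|_2\le1,\qquad e_a^\top Gw=\langle g_a,w\rangle\quad\text{for all }a\in[q],\ w\in V_a.$$
*Independent random subspaces have this property with probability at least $0.99$.*

*Proof.* We use two standard facts (Davidson & Szarek, 2001). An $s\times N$ standard Gaussian matrix with $s\le N$ has expected extreme singular values in $[\sqrt N-\sqrt s,\sqrt N+\sqrt s]$. A $1$-Lipschitz function of its entries deviates from its mean by $t$, in a given direction, with probability at most $e^{-t^2/2}$.

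Let $V_a$ be the range of $\Gamma_a\in\mathbb R^{Kq\times q}$, where all entries are independent $\mathcal N(0,1/(Kq))$. For large $K$, with probability at least $0.995$, every $\|\Gamma_a\|_2$ is at most $1.1$.

Fix a set of $s$ indices $a$ and unit vectors $z_a$. Let $Z$ have rows $\Gamma_az_a$. Its entries are independent Gaussians, so $\mathbb E\|Z\|_*\ge s(1-K^{-1/2})$. The nuclear norm is $\sqrt s$-Lipschitz in the Frobenius norm, which gives
$$\Pr[\|Z\|_*<0.95s]\le\exp\big(-(0.05-K^{-1/2})^2Kqs/2\big).$$
There are at most $q^s$ index sets, and at most $51^{qs}$ choices of the $z_a$ from a $0.04$-net of the sphere. For large $K$, a union bound over these choices and over $s$ fails with probability at most $0.005$. Moving off the net changes $\|Z\|_*$ by at most $0.044s$. Hence $\|Z\|_*\ge0.9s$ for all index sets and all unit vectors.

Since $\|Z\|_F\le1.1\sqrt s$, the largest $\lceil s/2\rceil-1$ singular values sum to at most $0.78s$. Therefore
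$$\sigma_{\lceil s/2\rceil}(Z)\ge0.12.$$

Now let $W$ have arbitrary rows $w_a=\Gamma_ay_a$, and let $r_s$ be the $s$-th largest of the numbers $|y_a|$. Restricting $W$ to the corresponding $s$ rows shows that $\sigma_{\lceil s/2\rceil}(W)\ge0.12r_s$. Summing over $s$ uses each singular value at most twice, so
$$\|W\|_*\ge0.06\sum_a|y_a|\ge\frac1{20}\sum_a|w_a|.$$

On the space of such matrices, the functional $W\mapsto\sum_a\langle g_a,w_a\rangle$ thus has norm at most one with respect to $\|\cdot\|_*$. Extend it by Hahn–Banach. As the spectral norm is dual to the nuclear norm, the extension is the required $G$. ∎

### 3.2. A pool of labeled slots

Set
$$q=\lfloor p/(K+1)\rfloor,\qquad m=\lceil k/q\rceil,\qquad \lambda=\frac1{30\sqrt m}=\Theta\big(\sqrt{p/k}\big).$$
Fix integers $L\ge2$ and $1\le\ell\le\ell_0:=\lfloor q^2/(6k)\rfloor$. The assumption $p\le k\le cp^2$ ensures that $q,\ell_0\ge1$.

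Assign each of $k$ *slots* $i$ to a row $a(i)\in[q]$, with at most $m$ slots per row. Since $m(2\ell+1)\le q$, we can choose isometries $U_i:\mathbb R^{2\ell+1}\to V_{a(i)}$ whose ranges are orthogonal within each row. For a *label* $t\in\mathbb Z_L^\ell$, define
$$u(t)=\frac1{\sqrt\ell}\Big(\cos\frac{2\pi t_j}L,\ \sin\frac{2\pi t_j}L\Big)_{j\le\ell},\qquad x_{i,t}=\Big(\frac{e_{a(i)}}{\sqrt2},\ \frac{U_i(1,u(t))}2\Big).$$
Vectors and matrices are padded with zeros to dimension $p$.

**Proposition 3.2.** *For $i\in[k]$, let $h_i(t)=\beta_i+\langle v_i,u(t)\rangle$, where $\beta_i^2+|v_i|^2\le1$. There is a nonzero $Y\succeq0$ such that*
$$x_{i,t}^\top Yx_{i,t}=1+\lambda h_i(t)\quad\text{for all }i,t.$$

*Proof.* The vectors $g_a=\sqrt2\lambda\sum_{i:a(i)=a}U_i(\beta_i,v_i)$ have norm at most $\lambda\sqrt{2m}<1/20$. Take $G$ from Lemma 3.1 and put
$$Y=\begin{pmatrix}I&G\\G^\top&I\end{pmatrix}\succeq0.\tag{6}$$
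Then $x_{i,t}^\top Yx_{i,t}=1+\langle g_{a(i)},U_i(1,u(t))\rangle/\sqrt2=1+\lambda h_i(t)$. ∎

### 3.3. Proof of the lower bounds in Theorem 1.1

*Proof of Eq. (2).* Choose
$$L=\Big\lfloor\min\big\{\sqrt{\lambda/\varepsilon},\ n/k\big\}\Big\rfloor,\qquad \ell=\min\Big\{\ell_0,\Big\lfloor\frac{\log(n/k)}{\log L}\Big\rfloor\Big\}.$$
Because $\lambda/\varepsilon=\Theta(\sqrt\kappa)$, a large $C$ ensures $L\ge16$. The pool has $kL^\ell\le n$ points, and we fill it up with zero vectors. Let $T$ take one point from each slot, with independent uniform labels.

Fix a design $S$. Call a slot *crowded* if $S$ has at least two points in it, counting multiplicity. At most $k/2$ slots are crowded, and for these we set $h_i=0$. For any other slot, let $t^i$ be the label that $S$ uses, or an arbitrary label if the slot is empty. Set
$$h_i(t)=\frac{1-\langle u(t^i),u(t)\rangle}2=\frac1\ell\sum_j\sin^2\frac{\pi(t_j-t^i_j)}L\ \ge\ \frac4{L^2\ell}\,\#\{j:t_j\ne t^i_j\}.$$
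Let $Y_S=Y/k$, with $Y$ from Proposition 3.2. The functions $h_i$ vanish on the points of $S$, so $\langle Y_S,M(S)\rangle\le1$.

The uncrowded slots contain $D\ge k\ell/2$ symbols. The probability that $T$ agrees with the labels $t^i$ on at least half of them is at most
$$2^DL^{-D/2}\le L^{-k\ell/8}.$$
Outside this event, $\langle Y_S,M(T)\rangle>1+\lambda/L^2\ge1+\varepsilon$. Lemma 2.1 gives $\log Q_b=\Omega(k\ell\log L)$.

If the second term defines $\ell$, then $\ell\log L\ge\frac12\log(n/k)$. Otherwise $\ell=\ell_0$ and $L^2\le n/k$, so $L=\lfloor\sqrt{\lambda/\varepsilon}\rfloor$ and $k\ell\log L=\Omega(p^2\log\kappa)$. ∎

*Proof of the lower bound in Eq. (4).* By (2), it suffices to show $\log Q_b=\Omega(p\log(n/p))$.

Let $s=\lfloor p/3\rfloor$. Split $\mathbb R^p$ into $s$ coordinate planes and $p-2s$ remaining axes. Choose integers $1\le m_j\le4k/p$, one per axis, that sum to $k-s$. The pool contains $m_j$ copies of the axis vector $e_j$. In each plane it contains the points $(p^t,p^{-t})$ for $1\le t\le L:=\lceil n/p\rceil$. This makes at most $k+n/3$ points, and we again pad with zeros.

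Let $T$ consist of all axis points and one independent uniform point from each plane. For a design $S$, there are three cases.

1. If $S$ has fewer than $m_j$ points on axis $j$, take $Y_S=e_je_j^\top/(m_j-\frac12)$. Every $T$ scores more than $1+p/(8k)\ge1+\varepsilon$.
2. If $S$ has no point in some plane, let $Y_S$ project onto that plane. Every $T$ scores at least $p^2$.
3. Otherwise $S$ has exactly one point in each plane, with parameters $t_1,\dots,t_s$. Take $Y_S=\frac1{2s}\bigoplus_a\operatorname{diag}(p^{-2t_a},p^{2t_a})$. Every $T$ with different parameters scores at least $p^2/(2s)>1+\varepsilon$.

In each case $S$ scores at most one. Lemma 2.1 applies with $\gamma=L^{-s}$. ∎

## 4. Upper bounds via approximate parity

### 4.1. Covering the information matrices

The next estimate is a case of known entropy bounds for Schatten classes (Hinrichs et al., 2017). We include a short proof.

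**Lemma 4.1.** *The $p\times p$ matrices with $\|A\|_*\le\rho p$ can be partitioned into $(O(1+\rho/\delta))^{p^2}$ cells of spectral diameter at most $\delta$.*

*Proof.* Scale to $\rho=1$, so that $\sigma_j(A)\le p/j$. For $2^i\le p$, put $R=p/2^i$. The singular values with indices in $[2^i,2^{i+1})$ contribute a matrix $R\,UV^\top$, where $U,V$ are $p\times2^i$ contractions.

Round $U$ and $V$ to an $R^{-2}$-net of size at most $(3R^2)^{p^2/R}$. This causes error at most $2/R$. Over all $i$, the errors sum to at most $4$ and the logarithms of the net sizes sum to $O(p^2)$. Finally, cover each ball of radius $4$ by $(1+16/\delta)^{p^2}$ balls of radius $\delta/2$. ∎

*Proof of the upper bound in Eq. (4).* Exhaustive search takes at most $\binom{n+k}k=(n/k)^{O(k)}$ queries.

For a second bound, give each nonsingular design $S$ a *core* $B\subseteq S$ maximizing $2^{-|B|}\det M(B)$. Whiten so that $M(B)=I$. Deleting or adding one point shows that $|x_i|^2\ge1/2$ on $B$ and $|x_i|^2\le1$ on $S\setminus B$. Thus
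$$|B|\le2p,\qquad M(S)\succeq I,\qquad \operatorname{tr}M(S)\le k.$$

Classify designs by their core and by their cell of diameter $\varepsilon$. Two designs in one class satisfy $M(S)\preceq(1+\varepsilon)M(S')$, so one query per class suffices. Hence
$$Q_b\le\binom{n+2p}{2p}\Big(O\Big(\frac k{p\varepsilon}\Big)\Big)^{p^2}.$$
When $k\le p/(8\varepsilon)$, we have $k/(p\varepsilon)\le\kappa^2$. The logarithm of this bound is then $O(p\log(n/k)+p^2\log\kappa)$. Taking the better of the two algorithms proves the claim. ∎

### 4.2. Whitening and repair

For the rest of Section 4, assume $k\ge24p/\varepsilon$ and put $\delta=\varepsilon/24\ge p/k$. The remaining bounds do not depend on $n$. By replicating points, we may therefore assume $b=2$.

Choose a $k$-set $B$ of maximum determinant and whiten so that $M(B)=I$. Some $i\in B$ has $|x_i|^2\le p/k$. Exchanging it with any $j\notin B$ gives $(1-|x_i|^2)(1+|x_j|^2)\le1$. Consequently,

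$$|x_j|^2\le2p/k\quad(j\notin B),\qquad \operatorname{tr}M(S)\le3p\quad(|S|=k).\tag{7}$$

The following lemma is, up to constants, a standard consequence of barrier methods (Batson et al., 2012; Lau & Zhou, 2022).

**Lemma 4.2.** *For any $U\subseteq[n]$ and $\theta\in(0,1)$, there are $R,R'\subseteq U$ with*
$$M(R)\succeq\theta M(U),\quad |R|\le2\theta|U|+2p,\qquad M(R')\preceq\theta M(U),\quad |R'|\ge\theta|U|/2-p.$$

*Proof.* Work in the span of the points of $U$. Choose $R$ to maximize $2^{-|R|}\det Z$, subject to $Z=M(R)-\theta M(U)\succ0$. Write $d_i=x_i^\top Z^{-1}x_i$. Single-point changes give $d_i\ge1/2$ on $R$ and $d_i\le1$ on $U\setminus R$. Hence
$$p\ge\operatorname{tr}(Z^{-1}Z)=(1-\theta)\sum_Rd_i-\theta\sum_{U\setminus R}d_i\ge|R|/2-\theta|U|.$$

Similarly, choose $R'$ to maximize $2^{|R'|}\det Z$, subject to $Z=\theta M(U)-M(R')\succ0$. Now $d_i\le1$ on $R'$ and $d_i\ge1/2$ on $U\setminus R'$. The trace identity gives $p\ge\theta|U|/2-|R'|$. ∎

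The next lemma compensates for additive errors. It is where we need $k$ to be of order at least $p/\varepsilon$.

**Lemma 4.3.** *For every $k$-set $S$, there is a set $S^+$ of size at most $k$ with*
$$M(S^+)\succeq(1-11\delta)\big(M(S)+\delta I\big).$$

*Proof.* By Lemma 4.2, some $R\subseteq B\setminus S$ of size at most $4\delta k$ has $M(R)\succeq\delta M(B\setminus S)$. Then $U=S\cup R$ satisfies $M(U)\succeq(1-\delta)M(S)+\delta I$. Apply the lemma to $U$ with $\theta=10\delta$ and delete $R'$. This removes at least $5\delta k-p\ge4\delta k$ points and keeps at least $(1-10\delta)M(U)$. ∎

Partition the matrices of $k$-sets into cells of diameter $\delta/2$. Let $\mathcal A_0$ contain one $k$-set from each nonempty cell. By (7) and Lemma 4.1, $\log|\mathcal A_0|=O(p^2\log(1/\varepsilon))$.

Write $\widetilde M(S)=M(S)+\frac\delta2I$. We may take an optimal design $S^*$ of size exactly $k$. Its representative $S^\circ$ satisfies

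$$M(S^*)\preceq\widetilde M(S^\circ).\tag{8}$$

### 4.3. A design that serves as a centerpoint

**Lemma 4.4.** *There is $\gamma>0$ with $\log(1/\gamma)=O(p^2\log(\kappa\log p))$ and the following property. For every nonempty $\mathcal A\subseteq\mathcal A_0$, there is a $k$-set $Z$ such that, for every $Y\succeq0$, at least $\gamma|\mathcal A|$ members $S\in\mathcal A$ satisfy*

$$(1-\delta)\langle Y,\widetilde M(S)\rangle\le\langle Y,M(Z)+\delta I\rangle.\tag{9}$$

*Proof.* We sample a list from $\mathcal A$, and then merge many of its entries into one design.

*Sampling.* By Sauer's lemma, halfspaces of matrices cut at most $(|\mathcal A_0|+1)^{p^2+1}$ subsets from $\mathcal A$. Let $2^s$ be the least power of two exceeding this bound, and put $J=\lceil\log_2(s/\delta)\rceil$. Since $\delta\ge p/k\ge1/p$, we have $J=O(\log p)$.

Partition $\{D:\|D\|_*\le3p\sqrt{p/k}\}$ into cells of diameter $\delta/J$ by Lemma 4.1. Let $H$ be $2^k(k+1)$ times the number of cells. Put $N_0=8^JH$ and $\gamma=1/(2N_0)$. As $k\le p^2$ and $\sqrt{p/k}/\delta=24\sqrt\kappa$, this $\gamma$ has the stated size.

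Draw $N_0$ independent uniform members of $\mathcal A$. A fixed subset of density below $\gamma$ receives at least $s$ draws with probability at most $(N_0\gamma)^s=2^{-s}$. By a union bound, we can fix a list with this property:

> Every halfspace containing at least $s$ entries of the list contains at least $\gamma|\mathcal A|$ members of $\mathcal A$.

*Merging.* Consider any list of $N\ge4H$ sets of size $k$. Give the points outside $B$ independent random signs $\chi_i$, and define
$$D(S)=\sum_{i\in S\setminus B}\chi_ix_ix_i^\top.$$
By (7), $\mathbb E\|D(S)\|_F^2\le4p^2/k$. Markov's inequality and $\|D\|_*\le\sqrt p\|D\|_F$ let us fix signs for which at least half the entries have $\|D(S)\|_*\le3p\sqrt{p/k}$.

The *parity* of such an entry consists of $S\cap B$, the number of positive points in $S\setminus B$, and the cell of $D(S)$. There are at most $H$ parities. We can therefore form at least $(N/2-H)/2\ge N/8$ disjoint pairs of equal parity.

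Replace a pair $S,S'$ by the union $Z$ of $S\cap B$, the positive points of $S\setminus B$, and the negative points of $S'\setminus B$. These three parts are disjoint, $|Z|=k$, and
$$M(Z)=\frac{M(S)+M(S')}2+\frac{D(S)-D(S')}2.$$
The last term has spectral norm at most $\delta/(2J)$.

*Conclusion.* Starting from the sampled list, repeat the merging step $J$ times, discarding unpaired entries. We obtain a $k$-set $Z$ whose matrix is within $\delta/2$ of the average matrix of $2^J$ distinct entries. The average of $\widetilde M(S)$ over these entries is thus at most $M(Z)+\delta I$.

For any $Y\succeq0$, Markov's inequality shows that at least $\delta2^J\ge s$ of these entries satisfy (9). Since (9) defines a halfspace, the property of the list completes the proof. ∎

**Algorithm 1** (design by elimination)

1. Set $\mathcal A\leftarrow\mathcal A_0$.
2. While $\mathcal A\ne\emptyset$, take $Z$ from Lemma 4.4, query $M(Z^+)$ to obtain $Y$, and delete every $S\in\mathcal A$ satisfying (9).
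3. Output the best design queried.

*Proof of Eq. (3).* Exhaustive search gives the first term. Querying $S^+$ for every $S\in\mathcal A_0$ gives the second, by (8) and Lemma 4.3.

For the third term, Algorithm 1 stops after at most $1+\gamma^{-1}\ln|\mathcal A_0|$ queries. In the round that deletes $S^\circ$, Eqs. (5), (8), (9) and Lemma 4.3 give
$$\phi(M(S^*))\le\langle Y,\widetilde M(S^\circ)\rangle\le\frac{\phi(M(Z^+))}{(1-\delta)(1-11\delta)}\le(1+\varepsilon)\,\phi(M(Z^+)).$$
This proves (3) and completes the proof of Theorem 1.1. ∎

## 5. Extension to explicit criteria

Under a complexity assumption, the exponent $p^2$ persists when the criterion is part of the input. Call $f$ *explicit* if $1/f(M)=\min_{Y\in\mathcal Y}\langle Y,M\rangle$, where $\mathcal Y$ is a compact set of nonzero PSD matrices described by a semidefinite program of size $\operatorname{poly}(p)$. Such criteria are regular.

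We assume randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017), in its standard bounded-occurrence form. For some constants $g>0$ and $\Delta$, consider 3-CNF formulas with $N$ clauses and at most $\Delta$ occurrences per variable. The hypothesis implies that no randomized $2^{o(N)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $gN$ clauses.

**Theorem 5.1.** *Assume randomized Gap-ETH. There is $c'>0$ such that the following holds for $b\in\{1,2\}$ and any efficiently computable budget $p\le k(p)\le c'p^2$. No randomized algorithm running in time $2^{o(p^2)}\operatorname{poly}(n)$ achieves ratio $1+c'\sqrt{p/k}$ for all explicit criteria.*

*Proof.* Given a formula, choose $p=\Theta(\sqrt N)$ with $q^2\ge36N$. For small $c'$ we have $k\le N$. Distribute the clauses evenly over the $k$ slots of Section 3.2, and take $L=2$ and $\ell=3\lceil N/k\rceil\le6N/k$.

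A label assigns one bit to each variable occurrence in its slot. Keep only the labels that satisfy the slot's clauses. The pool then has size $n\le k2^\ell=2^{O(p)}$.

Consider the functions
$$h_i(t)=\beta_i+\frac1\ell\sum_j\alpha_{ij}(-1)^{t_j},\qquad |\beta_i|,|\alpha_{ij}|\le\tfrac12.$$
Require that $\sum_i\beta_i=0$, that the $\alpha_{ij}$ sum to zero over the occurrences of each variable, and that they vanish at unused positions. Let $\mathcal Y$ consist of the matrices (6) that realize such functions. It is described by $\|G\|_2\le1$ and the linear constraints $U_i^\top G^\top e_{a(i)}=\sqrt2\lambda(\beta_i,v_i)$, where $v_i=\ell^{-1/2}(\alpha_{ij},0)_j$. By the proof of Proposition 3.2, every admissible choice of coefficients is realized.

A satisfying assignment gives a design with $\phi=k$. Now suppose that every assignment violates at least $gN$ clauses. Consider a multiset $S$, of size $k$ without loss of generality, that leaves $z$ slots empty.

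If $z\ge gk/8$, take $\alpha=0$ and $\beta_i=(\mathbb 1[i\text{ empty}]-z/k)/2$. The sum of $h$ over $S$ is $-z/2$.

Otherwise, at most $2z$ slots do not hold exactly one point, and they contain at most $gN/2$ clauses. Give each variable the value of one of its occurrences in the remaining slots, if it has any. Each violated clause in those slots contains a variable with two disagreeing occurrences. There are thus at least $gN/(2\Delta)$ such variables. For each, put $\alpha_{ij}=-(-1)^{t_j}/2$ on one disagreeing pair, and set all other coefficients to zero. The sum of $h$ over $S$ is at most $-gN/(2\Delta\ell)\le-gk/(12\Delta)$.

In both cases,
$$\phi(M(S))\le k\Big(1-\frac{g\lambda}{16\Delta}\Big).$$

This gap is inverse polynomial, and Proposition 3.2 has constant slack. The data may therefore be rounded to $\operatorname{poly}(p)$ bits, and the pool randomly perturbed to make a satisfying design nonsingular. Since $\lambda=\Theta(\sqrt{p/k})$, evaluating $\phi$ on the algorithm's output would distinguish the two kinds of formulas in time $2^{o(N)}$. ∎

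## 6. Concluding remarks and open questions

For $k\le cp^2$, black-box design with regular criteria changes behavior at two budgets. Near $p/\varepsilon^2$, the number of queries becomes exponential in $p^2$. Near $p/\varepsilon$, it starts to grow without bound in the pool size.

Two gaps remain in our bounds. We do not know whether the factor $\log p$ in (3), which comes from the merging rounds, can be removed. We also have not located the second threshold within the interval $[p/(8\varepsilon),24p/\varepsilon]$.

It is open whether the query bound of Algorithm 1 can be matched in running time, and whether Theorem 5.1 holds for E-optimality itself.

## References

Allen-Zhu, Z., Li, Y., Singh, A., and Wang, Y. Near-optimal design of experiments via regret minimization. *ICML*, 2017.

Allen-Zhu, Z., Li, Y., Singh, A., and Wang, Y. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 186, 2021.

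Bansal, N. and Xu, Y. Hardness of A/E-design under partition constraints. arXiv:2608.05468, 2026.

Basu, A. and Oertel, T. Centerpoints: a link between optimization and convex geometry. *SIAM Journal on Optimization*, 27, 2017.

Basu, A., Jiang, H., Kerger, P., and Molinaro, M. Information complexity of mixed-integer convex optimization. *IPCO*, 2023.

Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

Brown, A., Laddha, A., and Singh, M. Maximizing the minimum eigenvalue in constant dimension. *Operations Research Letters*, 2024.

Bubeck, S. Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning*, 8, 2015.

Çivril, A. and Magdon-Ismail, M. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoretical Computer Science*, 410, 2009.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

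Dinur, I. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

Doignon, J.-P. Convexity in cristallographical lattices. *Journal of Geometry*, 3, 1973.

Figiel, T., Lindenstrauss, J., and Milman, V. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139, 1977.

Hinrichs, A., Prochno, J., and Vybíral, J. Entropy numbers of embeddings of Schatten classes. *Journal of Functional Analysis*, 273, 2017.

Jansen, K. and Rohwedder, L. On integer programming and convolution. *ITCS*, 2019.

Lau, L. C. and Zhou, H. A spectral approach to network design. *SIAM Journal on Computing*, 51, 2022.

Lau, L. C., Wang, R., and Zhou, H. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.

Manurangsi, P. and Raghavendra, P. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

Nemhauser, G. and Wolsey, L. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3, 1978.

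Nikolov, A., Singh, M., and Tantipongpipat, U. Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, 47, 2022.
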